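# Recovering the factors of Gaussian spatio-temporal factor models with reversible random loadings: a transition at lattice dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the General Spatio-Temporal Factor Model the common component is identified, but the factors are determined only up to an arbitrary rotation at each frequency. We ask when the factors themselves can be recovered, up to one constant rotation. We study a Gaussian model for $n$ random fields on $\mathbb Z^d$. The loading filters are random, independent, reversible in law, and spread over ranges of known order. Their covariances and the spectrum of the reversible idiosyncratic component are unknown. First, we estimate the factors and the loading filters by aligning dynamic principal components across frequencies. Second, we prove lower bounds for all estimators. With two spatial directions of range $M_S$, a temporal range $M_T\ge M_S$, and a sample that is large in an explicit sense, the minimax mean square error has exact order $\min\{1,(1+M_T/M_S^2)/n\}$. For time series the order is $\min\{1,M_T/n\}$. Third, we let all ranges equal $M\to\infty$ and take samples of side $M\log^6M$. The condition $n\to\infty$ then suffices to recover the common component in every dimension, and it suffices to recover the factors if and only if $d\ge3$.

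*MSC:* 62H25, 62M15, 62M40, 62C20. *Keywords:* factor models, random fields, dynamic principal components, group synchronization, minimax rates.

## 1. Introduction

### 1.1 Common components and common factors

Barigozzi, La Vecchia and Liu (2023; henceforth BLL) introduced the General Spatio-Temporal Factor Model (GSTFM) for large panels of random fields. On $\mathbb Z^d$ it reads
$$x_s=\chi_s+\xi_s,\qquad \chi_s=\sum_{k\in\mathbb Z^d}B_k\,u_{s-k}. \tag{1.1}$$
Here $x_s$ has $n$ components, $u$ is a $q$-dimensional white noise of factors, and $\xi$ is idiosyncratic. BLL take $d=3$. The case $d=1$ is the General Dynamic Factor Model (GDFM) of Forni, Hallin, Lippi and Reichlin (2000).

BLL show that $\chi$ is identified as $n\to\infty$, and they estimate it. Their Remark 4.4 explains why the theory stops there. Any unitary matrix function of the frequency can be moved from the loadings to the factors without changing $x$.

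This is much more severe than the constant rotation of a static model. An all-pass filter can smear one shock over an arbitrarily large region. A dynamic principal component therefore need not be correlated with the factor at the same place and time. Yet one often fits (1.1) to learn where and when the common shocks occurred, and how they propagated.

### 1.2 Contributions: the results in brief

Some restriction is needed to single out the factors. We treat the loading filters as random and require their law to be invariant under $k\mapsto-k$. Individual units may lead or lag, but the population does neither systematically.

We also assume that the model is Gaussian, that the filters are independent, that $\xi$ is reversible, and that each filter is spread over about $M_1\times\dots\times M_d$ lags. The number $q$ and the order of the ranges are known. Section 3 gives the exact conditions. Order the ranges as $M_1\ge\dots\ge M_d$, put $M_i=1$ for $i>d$, and define
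$$R=1+\frac{\log M_2}{M_3\cdots M_d}+\frac{M_1}{M_2\cdots M_d},\qquad 
\bar R=1+\frac{\log^2 M_2}{M_3\cdots M_d}+\frac{M_1}{M_2\cdots M_d}. \tag{1.2}$$

(i) We estimate the factors and the loading filters with mean square error $O(\delta^2\bar R)$, where $\delta^2$ is $1/n$ plus an explicit sample-size term (Theorem 4.2). The bound for the common component is $O(\delta^2)$.

(ii) We show that the extra factor is unavoidable, up to logarithms. For independent coefficients with geometrically decaying variances, no estimator beats $\min\{1,R/n\}$ by more than a logarithmic factor, even if the law of the data is known (Corollary 5.2).

(iii) For large samples the bounds match up to constants in time series, and in space-time when $M_T\ge M_S$. The minimax rates are $\min\{1,M_T/n\}$ and $\min\{1,(1+M_T/M_S^2)/n\}$ (Theorem 5.3). So a time series panel needs more units than lags. In space-time, spillovers of range $\sqrt{M_T}$ remove this requirement, although they multiply the number of unknown loadings by $M_T$.

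(iv) For equal ranges $M\to\infty$ and samples of side $M\log^6M$, there is a transition in the lattice dimension (Theorem 5.4). If $d\ge3$, the factors are recovered however slowly $n$ diverges. If $d\le2$, this is false. The space-time lattice of BLL is thus the lowest-dimensional one in which the blessing of dimensionality extends, uniformly in the range, from the common component to the factors.

### 1.3 Related work

For time series, common shocks are usually singled out through fundamentalness. Forni, Hallin, Lippi and Zaffaroni (2015, 2017) do so under rational spectra. Barigozzi, Hallin, Luciani and Zaffaroni (2024) develop inference with a random cross-section, and Gersing (2024) studies when the shocks lie in the past of the data. Multichannel blind deconvolution relies on a known finite support or subspace for the filters (Xu et al., 1995; Lee, Tian and Romberg, 2018). We know of no earlier minimax rate for the factors in terms of the ranges of the loadings, in either the GSTFM or the GDFM.

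The closest work in method is Abbe, Massoulié, Montanari, Sly and Srivastava (2018). They observe independent, unbiased, noisy group differences along the edges of $\mathbb Z^d$. They prove that recovery is possible at low noise for $d\ge3$, and impossible for $SO(2)$ when $d=2$. They also give a multiscale scheme for $\mathbb Z_2$. Garban and Spencer (2022) develop the link with symmetry breaking. The role of dimension three in synchronization comes from this literature. Its results do not apply here, because all frequencies share the same loadings and sample, so the edge errors are dependent. Moreover, an impossibility result for synchronization would not cover other estimators of the factors.

We borrow several further ideas. Overlaps of eigenvectors at neighbouring frequencies are used by Marzari and Vanderbilt (1997). Iwen et al. (2020) use synchronization for phase retrieval. Our coarse-graining adapts the block averaging of gauge fields in Balaban (1985). The slowly varying rotations in our lower bound are those of the Mermin–Wagner argument (Mermin and Wagner, 1966; Pfister, 1981).

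### 1.4 Outline

Section 2 gives a motivating example and Section 3 defines the model. Section 4 presents the estimator and its guarantees. Section 5 contains the lower bounds and minimax results. Section 6 concludes. The proofs are in Appendices A–D.

### 1.5 Notation

We write $X^\dagger$ for the conjugate transpose, $\|X\|$ for the Frobenius norm, and $\|X\|_{\rm op}$ for the operator norm. For random $X$, $\|X\|_p=(\mathrm E\|X\|^p)^{1/p}$. The orthogonal and unitary groups are $\mathbb O(q)$ and $\mathbb U(q)$.

For square $X$, $\operatorname{pol}(X)$ is a nearest unitary matrix, that is, a polar factor. If it is not unique, it is drawn uniformly from the nearest ones, using fresh randomness. Constants $c,C>0$ depend only on $d$, $q$ and the number $A$ of Section 3.

## 2. Motivating example

This section is heuristic and is not used in the proofs. Let $q=1$ and $B(\theta)=\sum_kB_ke^{-i\langle k,\theta\rangle}$. The leading dynamic eigenvector reveals $B(\theta)/\|B(\theta)\|$ up to an unknown phase $g(\theta)$. Recovering $u$ amounts to recovering $g$.

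Take two frequencies that differ by a small multiple of $1/M_i$ in direction $i$. Then $B(\theta)^\dagger B(\theta')/n$ is an average of $n$ independent terms. By reversibility its mean is real and positive, so its phase is of order $n^{-1/2}$. The inner product of the two eigenvectors therefore measures $g(\theta)\overline{g(\theta')}$ with variance of order $1/n$. Eigenvectors at distant frequencies are nearly orthogonal and say little.

We must thus integrate noisy phase differences over a grid of about $M_1\times\dots\times M_d$ frequencies. If the errors were independent and additive, least squares would have variance $1/n$ times the effective resistance of the grid. That resistance has order $R$. For equal sides it is $M$, $\log M$ and $1$ in dimensions one, two and three.

## 3. The factor model with reversible random loadings

Fix $d,q\ge1$ and $A\ge16^d$. Let $M_1\ge\dots\ge M_d\ge1$ be integers, $|M|=\prod_iM_i$, and
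$$\bar w(k)=\frac A{|M|}\prod_{i=1}^d\Big(1+\frac{|k_i|}{M_i}\Big)^{-4}.$$
Denote the entries of the $n\times q$ matrix $B_k$ by $b_{\ell j,k}$, and those of $B(\theta)$ by $b_{\ell j}(\theta)$.

**Assumption 3.1.** The $nq$ sequences $(b_{\ell j,k})_{k\in\mathbb Z^d}$ are independent, real, centred and Gaussian. Each satisfies:

(i) $\operatorname{Var}(\sum_kc_kb_{\ell j,k})\le\sum_kc_k^2\bar w(k)$ for every finitely supported real sequence $(c_k)$;

(ii) $\mathrm E|b_{\ell j}(\theta)|^2\ge1/A$ for all $\theta$;

(iii) $(b_{\ell j,-k})_k$ has the same law as $(b_{\ell j,k})_k$.

**Assumption 3.2.** The $u_s$ are i.i.d. $N(0,I_q)$. The field $\xi$ is real, centred, stationary and Gaussian. Its spectral density matrix is real-valued, with eigenvalues in $[1/A,A]$. The families $B$, $u$ and $\xi$ are independent.

**Remark 3.1.** The filters need not be identically distributed, and their coefficients may be correlated across lags. Part (i) bounds their range and prevents any single shape from carrying more than $A/|M|$ of variance. It therefore excludes long filters drawn from a low-dimensional family. Part (ii) makes the factors pervasive. If the assumptions hold for all $n$, the law of large numbers shows that, for almost every $B$, the panel is a GSTFM with $q$ factors.

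**Remark 3.2.** Part (iii) is the identifying restriction. If (i) and (iii) hold around another lattice point $k_0$, our estimator recovers $u$ shifted by $k_0$. This allows filters that are causal in time. A real idiosyncratic spectrum means that $\xi$ is reversible. This holds, for example, if its components are independent.

A *profile* is an even function $w$ with $0\le w\le\bar w$ and $\sum_kw(k)\ge1/A$. Independent coefficients $b_{\ell j,k}\sim N(0,w(k))$ satisfy Assumption 3.1. We use two profiles:
$$w_{\rm geo}(k)=\frac1{|M|}e^{-\sum_i|k_i|/M_i},\qquad 
w_{\rm pow}(k)=\frac1{|M|}\Big(1+\frac{|k_1|}{M_1}\Big)^{-4}\prod_{i\ge2}\mathbf 1\{|k_i|<M_i\}.$$
The first is a two-sided random analogue of the geometric decay in Assumption 6.2 of BLL.

We observe $x_s$ for $s\in D=\prod_i\{1,\dots,L_i\}$. Put $N=|D|$ and
$$\Lambda=\min_i\frac{L_i}{M_i},\qquad \delta^2=\frac1n+\frac1{\sqrt\Lambda}\Big(1+\frac{\log|M|}n\Big).$$
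The risk of a possibly randomized estimator is
$$\operatorname{Risk}(\hat u)=\mathrm E\min_{O\in\mathbb O(q)}\frac1N\sum_{s\in D}\|\hat u_s-Ou_s\|^2,$$
where the expectation includes the loadings. Let $\operatorname{Risk}^*$ be the minimax risk over all laws satisfying Assumptions 3.1 and 3.2. The zero estimator gives $\operatorname{Risk}^*\le q$.

## 4. Recovering the factors: estimation

### 4.1 Synchronization on a grid

Let $a\ge2$ be an integer and let $\mathcal V\subset\mathbb Z^d$ be a box whose sides are powers of $a$. Each nearest-neighbour edge carries a matrix $Y_{vv'}\in\mathbb U(q)$, with $Y_{v'v}=Y_{vv'}^\dagger$.

**Algorithm 1.** If $\mathcal V$ is a single vertex, return $I$. Otherwise:

1. Cut $\mathcal V$ into cubes $Q$ of side $a$ in the directions where $\mathcal V$ has side larger than one. For $v,y\in Q$, let $T_{vy}$ be the ordered product of $Y$ along the shortest path from $v$ to $y$ that adjusts the coordinates in the order $1,\dots,d$.
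2. In each cube, choose the lexicographically first $y$ minimizing $\sum_{v,z\in Q}\|T_{vy}T_{zy}^\dagger-T_{vz}\|$. Put $t_v=T_{vy}$.
3. For adjacent cubes $Q$ and $Q'=Q+ae_i$, put
$$Y'_{QQ'}=\operatorname{pol}\Big(\frac1{|Q|}\sum_{v\in Q}t_v^\dagger\,Y_{[v,v+ae_i]}\,t_{v+ae_i}\Big),$$
where $Y_{[v,v+ae_i]}$ is the ordered product along the straight segment.
4. Apply the algorithm to $Y'$ on the box of cubes, obtaining $\hat g'$. Return $\hat g_v=t_v\hat g'_Q$ for $v\in Q$.

The algorithm uses $O(|\mathcal V|)$ operations on $q\times q$ matrices.

**Proposition 4.1.** *There is $a=a(d)$ with the following property. Let $\mathcal V$ have sides $m_1\ge\dots\ge m_d$, all powers of $a$. Let $Y_{vv'}=g_vZ_{vv'}g_{v'}^\dagger$, with random unitary matrices $g_v$ and $Z_{vv'}$. Assume that:*

*(a) $\|Z_e-I\|_4\le\varepsilon$ for every edge $e$;*

*(b) the law of $(Z_e)_e$ is invariant under entrywise complex conjugation, and under $(Z_e)\mapsto(SZ_eS)$ for every diagonal sign matrix $S$;*

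*(c) for any two disjoint sets of vertices, the maximal correlation between the $Z_e$ inside the first set and those inside the second is at most $1/2$.*

*Then $\|\hat g_v\hat g_{v'}^\dagger-g_vg_{v'}^\dagger\|_4\le C\varepsilon\,\bar R(m)^{1/2}$ for all $v,v'\in\mathcal V$, where $\bar R(m)$ is (1.2) evaluated at $m$.*

### 4.2 Estimation in practice

The procedure uses constants $\delta_0,C_1,C_2$, fixed in Appendix C in terms of $d,q,A$. If $\delta>\delta_0$, all estimates are set to zero.

**Algorithm 2.**

1. *Tiles.* Let $m_i$ be the least power of $a$ with $m_i\ge C_1M_i$, and let $J_i=m_i\lfloor\sqrt\Lambda\rfloor$ and $|J|=\prod_iJ_i$. Fill a box $D_0\subset D$ with $K=\prod_i\lfloor L_i/J_i\rfloor$ tiles of sides $J_i$. Let $\Theta\subset[0,2\pi)^d$ be the set of Fourier frequencies of a tile.
2. *Principal components.* For $\theta\in\Theta$, let $X(\theta)$ be the $n\times K$ matrix with columns $(nK|J|)^{-1/2}\sum_{s\in\text{tile}}x_se^{-i\langle s,\theta\rangle}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. Write its rank-$q$ truncation as $P(\theta)^\dagger\operatorname{diag}(\sigma_1,\dots,\sigma_q)\Psi(\theta)$, where $P$ and $\Psi$ have orthonormal rows and $P(0)$ is real. Put $\gamma(\theta)=\min\{1,\sigma_q-\sigma_{q+1}\}$.
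3. *Overlaps.* Let $\mathcal V=\prod_i\{0,\dots,m_i-1\}$ and $\theta_v=(2\pi v_i/m_i)_i\in\Theta$. A subscript $v$ denotes evaluation at $\theta_v$. On each positively oriented edge put
$$Y_{vv'}=\operatorname{pol}\big(\gamma_v\gamma_{v'}P_vP_{v'}^\dagger+\tau G_{vv'}\big),\qquad\tau=C_2\delta.$$
The real and imaginary parts of all entries of the $G_{vv'}$ are independent standard normal draws. Run Algorithm 1.
4. *Alignment.* For $\theta\in\Theta$, take $v$ with $0\le\theta_i-\theta_{v,i}<2\pi/m_i$ for all $i$. Put
$$\hat\Omega(\theta)=\operatorname{pol}\big(P(\theta)P_v^\dagger\big)\hat g_v\hat g_0^\dagger,\qquad \hat U(\theta)=\hat\Omega(\theta)^\dagger\Psi(\theta).$$
5. *Factors.* For $s$ in the $t$-th tile, let $\hat u_s$ be the real part of $(K/|J|)^{1/2}\sum_{\theta\in\Theta}\hat U_{\cdot t}(\theta)e^{i\langle s,\theta\rangle}$. Put $\hat u_s=0$ outside $D_0$.

For the loadings, extend $\hat B(\theta)=\sqrt n\,X(\theta)\hat U(\theta)^\dagger$ from $\Theta$ to a function constant on the cells of that grid. Let $\hat B_k$ be the real parts of its Fourier coefficients. For the common component, let $\hat\chi$ be the real part of the inverse transform of the truncations in Step 2, and zero outside $D_0$.

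The noise added in Step 3 has the order of the error bound for the overlaps. Its purpose is to secure condition (c).

### 4.3 Risk bounds

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2,*
$$\operatorname{Risk}(\hat u)\le C\delta^2\bar R,\qquad 
\mathrm E\min_{O\in\mathbb O(q)}\frac1n\sum_k\|\hat B_k-B_kO^\top\|^2\le C\delta^2\bar R,$$
*and*
$$\mathrm E\,\frac1{nN}\sum_{s\in D}\|\hat\chi_s-\chi_s\|^2\le C\delta^2.$$

## 5. Recovering the factors: optimality and impossibility

For a profile $w$ and $h\in\mathbb Z^d$, define
$$\mathcal I_h=\sum_{k:\,w(k)>0}\min\{1,Nw(k)\}\,\frac{(w(k+h)-w(k))^2}{w(k)\,w(k+h)}.$$

**Theorem 5.1.** *There is $c_0=c_0(d,q)>0$ such that the following holds. Let the coefficients be independent with a profile $w$, and let Assumption 3.2 hold with $\xi$ standard white noise. Let $\mathcal H=-\mathcal H$ be a set of nonzero lattice points $h$ with $|h_i|\le c_0L_i$ for all $i$. Suppose that, for each $h\in\mathcal H$, $w(\cdot+h)$ is bounded by a multiple of $w$. Then every estimator satisfies*
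$$\operatorname{Risk}(\hat u)\ge c\min\Big\{1,\ \frac1n\Big(1+\sum_{h\in\mathcal H}\frac1{\mathcal I_h}\Big)\Big\}.$$

The estimator may depend on $w$. In the rest of this section let $C_0=1/c_0$.

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose $\Lambda\ge C_0$. Then every estimator satisfies*
$$\operatorname{Risk}(\hat u)\ge c\min\Big\{1,\frac1n\Big(1+\frac{M_1}{M_2\cdots M_d}\Big)\Big\}\quad\text{if }w=w_{\rm pow},$$
$$\operatorname{Risk}(\hat u)\ge c\min\Big\{1,\frac R{n\log^d(2+N/|M|)}\Big\}\quad\text{if }w=w_{\rm geo}.$$

**Theorem 5.3 (minimax rates).** *Consider the class defined by Assumptions 3.1 and 3.2, and suppose $\Lambda\ge\max\{C_0,(n+\log|M|)^2\}$.*

*(i) If $d=1$ and $M_1=M_T$, then $\operatorname{Risk}^*\asymp\min\{1,M_T/n\}$.*

*(ii) If $d=3$ and $M_1=M_T\ge M_2=M_3=M_S$, then*
$$\operatorname{Risk}^*\asymp\min\Big\{1,\frac1n\Big(1+\frac{M_T}{M_S^2}\Big)\Big\}.$$

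The lower bounds do not decrease with the sample size. At given ranges, only additional units lower these rates.

**Theorem 5.4 (transition in the dimension).** *Consider the same class with $M_1=\dots=M_d=M\to\infty$, $L_i=\lceil M\log^6M\rceil$ and $n=n(M)\to\infty$. For every $d$, the mean square error of $\hat\chi$ tends to zero uniformly over the class. For the factors:*

*(i) if $d\ge3$, then $\operatorname{Risk}^*\le C(n^{-1}+\log^{-3}M)\to0$;*

*(ii) if $d=2$, then $\liminf\operatorname{Risk}^*>0$ when $n=O(\log M/(\log\log M)^2)$, and $\operatorname{Risk}^*\to0$ when $n/\log^2M\to\infty$;*

*(iii) if $d=1$, then $\liminf\operatorname{Risk}^*>0$ when $n=O(M)$.*

**Remark 5.1.** In part (i), each unit loads on about $qM^d$ leads and lags of the factors. This number may be arbitrarily large compared with $n$, so the panel need not have a low-rank static covariance.

## 6. Conclusions and further developments

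In a Gaussian GSTFM with reversible random loadings, the frequency-dependent rotation can be estimated. The cost is governed by the resistance of a frequency grid whose sides are the ranges of the loadings. For equal ranges, this cost stays bounded from dimension three on.

Three points remain open. In the planar case our bounds on the required $n$ differ by about one power of $\log M$. The sample-size term in $\delta^2$ has not been optimized. Finally, the estimator needs the order of the ranges, and its constants were chosen for the proof rather than for practice.

## Appendix A. Preparatory results

**(F1)** If $V$ is unitary, then $\|\operatorname{pol}(X)-V\|\le2\|X-V\|$. If $V,V'$ are unitary and $H\succeq\lambda I$ with $\lambda>0$, then $\|\operatorname{pol}(VHV'+E)-VV'\|\le2\|E\|/\lambda$.

The first claim is the triangle inequality. For the second, take $V=V'=I$ and $W=\operatorname{pol}(H+E)$. Optimality of $W$ gives $\frac\lambda2\|W-I\|^2\le\operatorname{Re}\operatorname{tr}H(I-W)\le\|E\|\,\|W-I\|$.

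**(F2)** Let $V_1,\dots,V_r$ be unitary and $\sigma=\sum_i\|V_i-I\|$. Telescoping gives
$$\|V_1\cdots V_r-I\|\le\sigma,\qquad\Big\|V_1\cdots V_r-I-\sum_i(V_i-I)\Big\|\le\sigma^2.$$
The Hermitian part of $V_i-I$ is $-\frac12(V_i-I)^\dagger(V_i-I)$.

**(F3)** (Wedin, 1972.) Let $P,P'$ be leading left singular frames of $X,X'$, as in Algorithm 2. Then
$$(\sigma_q(X)-\sigma_{q+1}(X))\min_{V\in\mathbb U(q)}\|P-VP'\|\le C\|X-X'\|_{\rm op}.$$
This is the sine theorem when $\|X-X'\|_{\rm op}$ is at most half the gap, and it is trivial otherwise.

**(F4)** (Utev and Peligrad, 2003, Theorem 2.1.) Let $f_1,\dots,f_r$ be centred real random variables such that any two disjoint subfamilies have maximal correlation at most $1/2$. For $p\in\{2,4\}$ and an absolute constant $C$,
$$\Big\|\sum_if_i\Big\|_p\le C\Big(\sum_i\|f_i\|_2^2\Big)^{1/2}+C\Big(\sum_i\|f_i\|_p^p\Big)^{1/p}.$$

**(F5)** (Brascamp and Lieb, 1976.) A standard Gaussian vector conditioned on a convex set of positive probability satisfies $\operatorname{Var}f\le\mathrm E\|\nabla f\|^2$ for bounded, locally Lipschitz $f$.

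## Appendix B. Proof of Proposition 4.1

### B.1 Reduction to the noise

Replacing $Y_{vv'}$ by $g_vY_{vv'}g_{v'}^\dagger$ replaces $T_{vy}$ by $g_vT_{vy}g_y^\dagger$ and leaves the chosen roots unchanged. The coarse matrices $Y'$ then undergo a transformation of the same type, in law. By induction, $\hat g_v\hat g_{v'}^\dagger$ is replaced, in law, by $g_v\hat g_v\hat g_{v'}^\dagger g_{v'}^\dagger$. Conditioning on $(g,Z)$, we may therefore take $g\equiv I$.

For $v\in Q$, define
$$\bar t_Q=\frac1{|Q|}\sum_{z\in Q}t_z,\qquad\mu_Q=\operatorname{pol}(\bar t_Q),\qquad\eta_v=t_v\mu_Q^\dagger,\qquad Z'_{QQ'}=\mu_QY'_{QQ'}\mu_{Q'}^\dagger.$$
Then $Z'_{QQ'}$ is a nearest unitary matrix to
$$H_{QQ'}=\frac1{|Q|}\sum_{v\in Q}\eta_v^\dagger Z_{[v,v+ae_i]}\eta_{v+ae_i}.$$
By the same equivariance, we may continue the algorithm from $Z'$, with $\eta$ in place of $t$. This defines $Z^{(0)}=Z,Z^{(1)},\dots$ and $\eta^{(0)},\eta^{(1)},\dots$. In law, $\hat g_v\hat g_{v'}^\dagger$ is a product of two factors $\eta^{(j)}$ or $\eta^{(j)\dagger}$ from each level $j$.

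### B.2 One step

Let $|Q|=a^\nu$. Put $W_e=(Z_e-Z_e^\dagger)/2$ and
$$(\mathcal LW)_{QQ'}=a^{-\nu}\sum_{v\in Q}\ \sum_{e\in[v,v+ae_i]}W_e.$$
On positively oriented edges, $\mathcal L$ has nonnegative entries, row sums $a$, and column sums at most $a^{1-\nu}$. Hence
$$\|\mathcal L\|_{\rm op}^2\le a^{2-\nu}. \tag{B.1}$$
Let $\sigma_Q$ and $\sigma$ be the sums of $\|Z_e-I\|$ over the edges inside $Q$ and inside $Q\cup Q'$, respectively.

**Lemma B.1.** *For $v\in Q$,*
$$\|\eta_v-I\|\le3\sigma_Q,\qquad\|Z'_{QQ'}-I\|\le18a^{1-\nu}\sigma,\qquad\|Z'_{QQ'}-I-(\mathcal LW)_{QQ'}\|\le C\sigma^2.$$

*Proof.* By (F2), $\|t_v-I\|\le\sigma_Q$. By (F1), $\|\mu_Q-I\|\le2\sigma_Q$. This gives the first bound.

For independent uniform $v,z\in Q$, the path from $v$ to $z$ uses a given edge with probability at most $a^{1-\nu}$. So the average of $\|T_{vz}-I\|$ is at most $\bar\sigma=a^{1-\nu}\sigma_Q$. The average of $\|T_{vy}T_{zy}^\dagger-T_{vz}\|$ over $v,z,y$ is then at most $3\bar\sigma$. The same bound holds for the average over $v,z$ at the chosen root.

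It follows that the average of $\|t_v-t_z\|=\|t_vt_z^\dagger-I\|$ is at most $4\bar\sigma$. The average of $\|t_v-\bar t_Q\|$ is therefore at most $4\bar\sigma$, and so is $\|\mu_Q-\bar t_Q\|$. Thus the average of $\|\eta_v-I\|$ is at most $8\bar\sigma$. The same argument applies to $Q'$, and the straight segments contribute at most $a^{1-\nu}\sigma$ on average. Hence $\|H_{QQ'}-I\|\le9a^{1-\nu}\sigma$, and (F1) gives the second bound.

The average of $\eta_v$ over $Q$ equals $\bar t_Q\mu_Q^\dagger$, which is Hermitian. By (F2) it is within $C\sigma^2$ of $I$, and likewise for $Q'$. Expanding the products with (F2) gives $\|H_{QQ'}-I-(\mathcal LW)_{QQ'}\|\le C\sigma^2$. The unitary matrix $\exp((\mathcal LW)_{QQ'})$ is within $\sigma^2/2$ of $I+(\mathcal LW)_{QQ'}$. Now (F1) gives the third bound. ∎

### B.3 Iteration

Let $\nu_j\ge1$ be the value of $\nu$ at level $j$. Put $r_0=1$ and $r_{j+1}=a^{2-\nu_j}r_j$. Write $m_i=a^{p_i}$, with $p_i=0$ for $i>d$. Then:

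- $r_j\le a^{-j}$ for $j<p_3$;
- $r_j=1/(m_3\cdots m_d)$ for $p_3\le j<p_2$;
- $r_j=a^j/(m_2\cdots m_d)$ for $p_2\le j<p_1$.

Therefore
$$\sum_{j<p_1}\sqrt{r_j}\le C\bar R(m)^{1/2}. \tag{B.2}$$

Put $\Delta^{(j+1)}=W^{(j+1)}-\mathcal L_jW^{(j)}$. We need two properties.

*Centring.* The map $Z\mapsto Z'$ commutes in law with the symmetries in (b). So $\mathrm EW^{(j)}_e$ is real, diagonal and anti-Hermitian, hence zero. Consequently $\mathrm E\Delta_e^{(j)}=0$.

*Locality.* A vertex at level $j$ is a cell of original vertices. Both $Z^{(j)}_e$ and $\Delta_e^{(j)}$ depend only on the original $Z$ inside the union of the two cells joined by $e$, and on the random draws made for that union. The edges of one level split into $2d$ matchings. Within a matching, these unions are disjoint and the draws are independent. By (c), inequality (F4) applies to sums of functions of these variables over distinct edges of one level, with a constant depending only on $d$.

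Define
$$\alpha_j=\frac{\max_e\|Z_e^{(j)}-I\|_2}{\varepsilon\sqrt{r_j}},\qquad\beta_j=\frac{\max_e\|Z_e^{(j)}-I\|_4}{\varepsilon\sqrt{r_j}},$$
so that $\alpha_0\le\beta_0\le1$. At level $j$, the sum $\sigma$ has at most $2da^{\nu_j}$ terms. Separating its mean and applying (F4) gives
$$\|\sigma\|_4\le C_d\,\varepsilon\sqrt{r_j}\,\big(a^{\nu_j}\alpha_j+a^{\nu_j/4}\beta_j\big),$$
where $C_d$ does not depend on $a$. The second bound of Lemma B.1 yields
$$\beta_{j+1}\le18C_d\big(a^{\nu_j/2}\alpha_j+a^{-\nu_j/4}\beta_j\big).$$
Fix $a$ so that $18C_da^{-1/4}\le1/2$. Then, for some $K_1\ge1$,
$$\beta_{j+1}\le K_1\alpha_j+\beta_j/2. \tag{B.3}$$

Next,
$$W^{(j)}=\mathcal L_{j-1}\cdots\mathcal L_0W^{(0)}+\sum_{i=1}^j\mathcal L_{j-1}\cdots\mathcal L_i\Delta^{(i)},$$
where an empty product is the identity. By (B.1), each row of $\mathcal L_{j-1}\cdots\mathcal L_i$ has squared norm at most $r_j/r_i$. By the third bound of Lemma B.1, both $\Delta^{(i)}_e$ and the Hermitian part of $Z^{(i)}_e-I$ have $L^2$ norm at most $C\varepsilon^2r_{i-1}\beta_{i-1}^2$. Apply (F4) with $p=2$, entry by entry, to each of the centred sums. Since $r_i\ge a^{-d}r_{i-1}$, we obtain
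$$\alpha_j\le K_2+K_3\,\varepsilon\sum_{i<j}\beta_i^2\sqrt{r_i} \tag{B.4}$$
with constants $K_2,K_3\ge1$.

Put $\beta=4K_1K_2$. Suppose first that $K_3\beta^2\varepsilon\sum_{i<p_1}\sqrt{r_i}\le K_2$. Induction with (B.3) and (B.4) gives $\alpha_j\le2K_2$ and $\beta_j\le\beta$ at all levels. The first bound of Lemma B.1 then gives $\|\eta_v^{(j)}-I\|_4\le C\varepsilon\sqrt{r_j}$. Summing over the levels and using (B.2) proves the proposition.

Otherwise, (B.2) gives $\varepsilon\bar R(m)^{1/2}\ge c$. The claim is then trivial, because its left side is at most $2\sqrt q$. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Reductions

Zero estimates have bounded risk, so we may assume $\delta\le\delta_0$. For $\delta_0$ small, depending on $C_1$, we have $n,K>q$ and
$$\frac1K+\sum_i\frac{M_i}{J_i}+\Big(1-\frac{|D_0|}N\Big)\le\frac C{\sqrt\Lambda}. \tag{C.1}$$

We may also assume that the filters have finite support, provided the constants do not depend on that support. To see this, truncate the filters to a large symmetric cube. Assumption 3.1 persists with $2A$ in place of $A$, and we choose the estimator's constants for $2A$. Given $(B,u)$, the sample is Gaussian with a fixed nonsingular covariance, and its mean converges as the cube grows. So the joint law of $(B,u)$ and the sample converges in total variation. The truncated loadings and common components converge in $L^2$. The three bounds therefore pass to the limit.

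The envelope satisfies
$$\sum_k\bar w(k)\prod_i\Big(1+\frac{k_i^2}{M_i^2}\Big)\le C,\qquad\max_{k'}\sum_{k\equiv k'\ (\mathrm{mod}\ m)}\bar w(k)\le\frac C{|M|}. \tag{C.2}$$
By Assumption 3.1(i), $\mathrm E|b_{\ell j}(\theta)|^2\le C$ and
$$\mathrm E|b_{\ell j}(\theta+t)-b_{\ell j}(\theta)|^2\le C\min\Big\{1,\sum_iM_i^2t_i^2\Big\}. \tag{C.3}$$

Split the frequency torus into $|M|$ cells of sides $2\pi/M_i$. On each cell, apply the one-dimensional Sobolev inequality in every coordinate. With (C.2), this gives $\mathrm E\sup_{\rm cell}\|B(\theta)\|^2\le Cn$. Gaussian concentration and a union bound show that, for large $C_3$, the event
$$\mathcal E=\Big\{\sup_\theta\|B(\theta)\|^2\le C_3(n+\log|M|)\Big\}$$
has probability at least $1-e^{-n}$. It is a convex condition on $B$.

### C.2 Local approximations

Put $F(\theta)=B(\theta)/\sqrt n$. Let $U(\theta)$ be the $q\times K$ matrix with columns $(K|J|)^{-1/2}\sum_{s\in\text{tile}}u_se^{-i\langle s,\theta\rangle}$. Define
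$$\Omega(\theta)=\operatorname{pol}(P(\theta)F(\theta)),\qquad O=\Omega(0).$$
The matrix $P(0)F(0)$ is real, and we take $O$ real.

Call $\theta,\theta'$ *neighbours* if $|\theta_i-\theta_i'|\le2\pi/m_i$ for all $i$. The matrix $\kappa(\theta,\theta')=\mathrm EF(\theta)^\dagger F(\theta')$ is diagonal by independence and real by reversibility. By Assumption 3.1(ii), (C.3) and Cauchy–Schwarz, we can fix $C_1$ so that $cI\preceq\kappa(\theta,\theta')\preceq CI$ for neighbours.

For neighbours $\theta,\theta'\in\Theta$, let $\rho$ be the sum, over $\vartheta,\vartheta'\in\{\theta,\theta'\}$, of
$$\|X(\vartheta)-F(\vartheta)U(\vartheta)\|_{\rm op}+\|U(\vartheta)U(\vartheta)^\dagger-I\|+\|F(\vartheta)^\dagger F(\vartheta')-\kappa(\vartheta,\vartheta')\|.$$

**Lemma C.1.** *We have $\|\rho\|_4\le C\delta$. There are constants $\rho_0,C_4$ such that, on $\{\rho\le\rho_0\}$, $\gamma(\theta)\ge c$, $\|F(\theta)\|\le C_4$, and*
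$$P(\theta)F(\theta)\approx\Omega(\theta)H,\qquad P(\theta)P(\theta')^\dagger\approx\Omega(\theta)H'\Omega(\theta')^\dagger,\qquad\Psi(\theta)\approx\Omega(\theta)U(\theta).$$
*Here $H,H'\succeq cI$, and $\approx$ means equality up to an error of norm at most $C\rho$.*

*Proof.* The last two terms of $\rho$ are centred averages of $K$ and $n$ independent matrices with bounded fourth moments. Their $L^4$ norms are at most $CK^{-1/2}$ and $Cn^{-1/2}$.

Write $X=X^\chi+X^\xi$. The Gaussian matrix $\sqrt{nK}X^\xi$ has a bounded covariance operator. The usual net argument bounds the $L^4$ norm of $\|X^\xi\|_{\rm op}$ by $C(n^{-1/2}+K^{-1/2})$.

Let $\phi_J$ be the Fejér probability density of a tile. Its $i$-th marginal is at most $C/(J_it_i^2)$. By (C.3),
$$\mathrm E\|X^\chi(\theta)-F(\theta)U(\theta)\|^2=\int\mathrm E\|F(\theta+t)-F(\theta)\|^2\phi_J(t)\,dt\le C\sum_i\frac{M_i}{J_i}. \tag{C.4}$$
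This difference is a quadratic Gaussian polynomial, so its $L^4$ and $L^2$ norms are comparable. With (C.1), this proves $\|\rho\|_4\le C\delta$.

Now let $\rho$ be small and write $\kappa=\kappa(\theta,\theta)$. The matrix $FU$ has rank $q$, the column space of $F$, and nonzero singular values in $[c,C]$. Weyl's inequality gives $\gamma\ge c$. By (F3), $P\approx V\kappa^{-1/2}F^\dagger$ for some unitary $V$. Thus $PF\approx V\kappa^{1/2}$, and $\Omega\approx V$ by (F1). The first two approximations follow, with $H=\kappa^{1/2}$ and the positive diagonal matrix
$$H'=\kappa(\theta,\theta)^{-1/2}\kappa(\theta,\theta')\kappa(\theta',\theta')^{-1/2}.$$
Finally, $PX\approx\Omega\kappa^{1/2}U$, so $\Psi=(PXX^\dagger P^\dagger)^{-1/2}PX\approx\Omega U$. ∎

### C.3 The hypotheses of Proposition 4.1

In this subsection we work conditionally on $\mathcal E$. Let $\tilde F_v$ be the projection of $F_v$ on the ball $\{\|F\|\le C_4\}$. For the analysis only, take further independent Gaussian matrices $G_v$ as in Step 3, and define
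$$g_v=\operatorname{pol}(\gamma_vP_v\tilde F_v+\tau G_v),\qquad Z_{vv'}=g_v^\dagger Y_{vv'}g_{v'}.$$
Let $y$ be the array of all matrices $\gamma_v\gamma_{v'}P_vP_{v'}^\dagger$ and $\gamma_vP_v\tilde F_v$. Then $Z$ is a function of $y+\tau G$, where $G$ is a standard Gaussian array.

The Gaussian matrices are invariant under unitary multiplication on either side. Hence the law of $Z$ given $(B,u,\xi)$ does not change if each $P_v$ is replaced by $V_vP_v$ with $V_v$ unitary. It therefore does not depend on the choice of singular frames.

*Condition (a).* Lemma C.1 and (F1) give
$$\begin{aligned}
\|Y_{vv'}-\Omega_v\Omega_{v'}^\dagger\|&\le C(\rho+\tau\|G_{vv'}\|),&\|g_v-\Omega_v\|&\le C(\rho+\tau\|G_v\|),\\
\|\operatorname{pol}(P(\theta)P(\theta')^\dagger)-\Omega(\theta)\Omega(\theta')^\dagger\|&\le C\rho,&\|\Psi(\theta)-\Omega(\theta)U(\theta)\|&\le C\rho.
\end{aligned}\tag{C.5}$$
These also hold when $\rho>\rho_0$, because the left sides are at most $C(1+\rho)$. Conditioning on $\mathcal E$ at most doubles fourth moments. So $\|Z_e-I\|_4\le C(\delta+\tau)$.

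*Condition (b).* For a diagonal sign matrix $S$, the map $(B,u)\mapsto(BS,Su)$ preserves the law, the event $\mathcal E$ and the data. In law, it replaces $g_v$ by $g_vS$, hence $Z$ by $SZS$.

Let $s\mapsto s^*-s$ be the central reflection of $D_0$. The map $(B_k,u_s,\xi_s)\mapsto(B_{-k},u_{s^*-s},\xi_{s^*-s})$ preserves the law and $\mathcal E$, and sends $x_s$ to $x_{s^*-s}$. It conjugates $F(\theta)$. It also conjugates $X(\theta)$, up to a scalar phase and a permutation of columns. So it conjugates $y$, for suitable frames, and it conjugates $Z$ in law.

*Condition (c).* Write the loadings as the square root of their covariance applied to a finite standard Gaussian vector $\omega_1$. Do the same for the relevant coordinates of $(u,\xi)$, with an independent vector $\omega_2$. Put $\omega=(\omega_1,\omega_2)$. For a bounded real function $f$ of $Z$, define
$$\tilde f(\omega)=\mathrm E[f\mid\omega]=\Phi(y(\omega)),\qquad\varsigma^2(\omega)=\operatorname{Var}(f\mid\omega).$$
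We claim that
$$\operatorname{Var}\tilde f\le C(\delta/\tau)^2\operatorname{Var}f, \tag{C.6}$$
with $C$ independent of $C_2$.

The function $\Phi$ is a Gaussian convolution, and $\nabla\Phi=\tau^{-1}\mathrm E[fG\mid\omega]$. Bessel's inequality gives $\|\nabla\Phi\|\le\varsigma/\tau$. Given $\omega$ and $\omega'$, Weyl's inequality and (F3) let us choose the frames at $\omega'$ so that $\|\gamma_vP_v-\gamma_v'P_v'\|\le C\|X_v-X_v'\|$. With this choice,
$$\|y-y'\|^2\le C\sum_v\big(\|X_v-X_v'\|^2+\|F_v-F_v'\|^2\big).$$
Since $\Phi(y)$ does not depend on the frames, $\tilde f$ is locally Lipschitz. Its upper derivative in a direction $\zeta$ satisfies
$$|\partial_\zeta\tilde f|^2\le C\tau^{-2}\varsigma^2\sum_v\big(\|\partial_\zeta X_v\|^2+\|\partial_\zeta F_v\|^2\big). \tag{C.7}$$

First let $\zeta$ be a unit direction in $\omega_2$. Then $\partial_\zeta F_v=0$. On $\mathcal E$, Parseval's identity gives
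$$\sum_v\|\partial_\zeta X_v\|^2\le\frac1{nK}\sum_{s\in D_0}\|\partial_\zeta x_s\|^2\le\frac{C(n+\log|M|)}{nK}\le C\delta^2.$$
By (F5), $\operatorname{Var}(\tilde f\mid\omega_1)\le C(\delta/\tau)^2\,\mathrm E[\varsigma^2\mid\omega_1]$.

Next let $\zeta$ be a unit direction in $\omega_1$, and put $\dot B=\partial_\zeta B$. Assumption 3.1(i) gives $\sum_k\|\dot B_k\|^2/\bar w(k)\le1$. For every $t$, discrete Parseval, Cauchy–Schwarz and (C.2) yield
$$\sum_v\|\dot B(\theta_v+t)\|^2=|\mathcal V|\sum_{k'\ (\mathrm{mod}\ m)}\Big\|\sum_{k\equiv k'}\dot B_ke^{-i\langle k,t\rangle}\Big\|^2\le\frac{C|\mathcal V|}{|M|}\le C.$$
Also, $\mathrm E[\|\partial_\zeta X_v\|^2\mid\omega_1]=n^{-1}\int\|\dot B(\theta_v+t)\|^2\phi_J(t)\,dt$. So the sum in (C.7) has conditional mean at most $C/n$. Dominated convergence and Cauchy–Schwarz give
$$\|\nabla\mathrm E[\tilde f\mid\omega_1]\|^2\le\frac C{n\tau^2}\,\mathrm E[\varsigma^2\mid\omega_1].$$
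Apply (F5) on the convex set $\mathcal E$ and add the two variance terms. Since $\mathrm E\varsigma^2\le\operatorname{Var}f$, this proves (C.6).

Fix $C_2$ so that the factor in (C.6) is at most $1/2$. Let $f_1,f_2$ be bounded functions of the edges inside two disjoint vertex sets. They use disjoint parts of $G$, so they are independent given $\omega$. Hence
$$|\operatorname{Cov}(f_1,f_2)|=|\operatorname{Cov}(\tilde f_1,\tilde f_2)|\le\tfrac12(\operatorname{Var}f_1\operatorname{Var}f_2)^{1/2}.$$
Bounded functions are dense in $L^2$, so (c) holds.

### C.4 Conclusion

We have $\bar R(m)\le C\bar R$. Proposition 4.1 and (C.5) give $\|\hat\Omega(\theta)-\Omega(\theta)O^\top\|_4\le C\delta\bar R^{1/2}$, conditionally on $\mathcal E$. With the last bound of (C.5),
$$\|\hat U(\theta)-OU(\theta)\|_4\le C\delta\bar R^{1/2},\qquad\theta\in\Theta. \tag{C.8}$$
This also holds unconditionally. Indeed, $\|\hat U\|^2=q$ and $U$ is independent of $\mathcal E$, so the complement of $\mathcal E$ contributes at most $Ce^{-n/4}\le C\delta$.

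By Parseval's identity,
$$\frac1{|D_0|}\sum_{s\in D_0}\|\hat u_s-Ou_s\|^2\le\frac1{|J|}\sum_{\theta\in\Theta}\|\hat U(\theta)-OU(\theta)\|^2.$$
By (C.1), the sites outside $D_0$ contribute at most $C\delta^2$ to the risk. This proves the first bound.

For the loadings, write
$$X\hat U^\dagger-FO^\top=X(\hat U-OU)^\dagger+(X-FU)U^\dagger O^\top+F(UU^\dagger-I)O^\top.$$
The variables $\|X\|_{\rm op}$, $\|U\|$ and $\|F\|$ have bounded fourth moments. By (C.8) and Lemma C.1, the right side has $L^2$ norm at most $C\delta\bar R^{1/2}$. By (C.3), the piecewise constant extension adds at most $C\delta$. Parseval's identity gives the second bound.

Finally, $FU$ has rank at most $q$. So the rank-$q$ truncation of $X$ is within $2\sqrt{2q}\,\|X-FU\|_{\rm op}$ of $FU$. Lemma C.1, (C.4) and (C.1) give the third bound. ∎

## Appendix D. Proofs of the results of Section 5

### D.1 Proof of Theorem 5.1

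We use a separate two-point argument at each Fourier frequency of $D$. In this appendix, $U(\theta)=N^{-1/2}\sum_{s\in D}u_se^{-i\langle s,\theta\rangle}\in\mathbb C^q$, and $\hat U(\theta)$ is the same transform of $\hat u$. Put $\operatorname{dist}(z,z')=\min_{O\in\mathbb O(q)}\|z-Oz'\|$, which is a pseudometric. By Parseval's identity,
$$\operatorname{Risk}(\hat u)\ge\frac1N\sum_\theta\mathrm E\operatorname{dist}(\hat U(\theta),U(\theta))^2. \tag{D.1}$$

*The two-point bound.* Let $\mathbb P_u$ be the law of the sample given $u$. Fix $\theta$ and $\epsilon>0$. Suppose $u'$ is coupled with $u$, has the same law, and satisfies
$$\mathrm E\operatorname{TV}(\mathbb P_u,\mathbb P_{u'})\le\tfrac12,\qquad\mathrm P\{\operatorname{dist}(U(\theta),U'(\theta))\ge2\epsilon\}\ge0.8. \tag{D.2}$$
Put $p(u)=\mathbb P_u\{\operatorname{dist}(\hat U(\theta),U(\theta))\ge\epsilon\}$. On the event in (D.2), $p(u)+p(u')\ge1-\operatorname{TV}(\mathbb P_u,\mathbb P_{u'})$. So $2\mathrm Ep(u)\ge0.3$, and
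$$\mathrm E\operatorname{dist}(\hat U(\theta),U(\theta))^2\ge0.15\,\epsilon^2. \tag{D.3}$$

*The term $1/n$.* The vector $U(\theta)$ is standard Gaussian. It is real if $\theta=-\theta$ modulo $2\pi$, and circular complex otherwise. Let $\tilde U$ be an independent copy and let $0<\varphi\le1/2$. Define $u'$ by
$$U'(\theta)=U(\theta)\cos\varphi+\tilde U\sin\varphi,\qquad U'(-\theta)=\overline{U'(\theta)},$$
leaving the other frequencies and the sites outside $D$ unchanged. Then $u'$ has the law of $u$.

As $\varphi\to0$, the ratio $(\|U'(\theta)\|-\|U(\theta)\|)/\varphi$ converges almost surely to a nonzero limit. Norms are invariant under $\mathbb O(q)$. So the second condition of (D.2) holds with $\epsilon=c\varphi$, for all $\varphi$ below a constant depending on $q$.

Given $B,u,u'$, the Kullback–Leibler divergence between the two samples is $\frac12\sum_{s\in D}\|\sum_kB_k(u'-u)_{s-k}\|^2$. Its mean is at most
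$$\frac n2\sum_kw(k)\ \mathrm E\sum_s\|u_s'-u_s\|^2\le Cn\varphi^2.$$
By Pinsker's inequality and convexity, the first condition of (D.2) holds for $\varphi=c/\sqrt n$. Thus $\operatorname{Risk}(\hat u)\ge c/n$.

*Choice of an all-pass filter.* Suppose $\mathcal H\ne\emptyset$ and $c_0<1/2$. For $h\in\mathcal H$ we have $0<\mathcal I_h=\mathcal I_{-h}<\infty$. Put
$$S=\sum_{h\in\mathcal H}\frac1{\mathcal I_h},\qquad S(\theta)=\sum_{h\in\mathcal H}\frac{\sin^2\langle h,\theta\rangle}{\mathcal I_h}.$$
The average of $S(\theta)$ over the Fourier frequencies is $S/2$, and $S(\theta)\le S$. So at least a third of the frequencies have $S(\theta)\ge S/4$. Fix one of them. It satisfies $\theta\ne-\theta$ modulo $2\pi$. Define
$$\varphi=\min\Big\{1,\sqrt{\frac S{2nq}}\Big\},\qquad a_h=\frac{\varphi\sin\langle h,\theta\rangle}{\mathcal I_hS(\theta)},\qquad(\mathcal Au)_s=\sum_{h\in\mathcal H}a_hu_{s+h}.$$
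Then $a_{-h}=-a_h$, $\sum_h|a_h|\le4\varphi$ and $\sum_ha_h^2\mathcal I_h\le4\varphi^2/S$.

The transfer function of $\mathcal A$ is purely imaginary and equals $i\varphi$ at $\theta$. Hence $e^{t\mathcal A}$ is a real all-pass filter, and $u^t=e^{t\mathcal A}u$ has the law of $u$. We verify (D.2) for $u'=u^1$.

*Separation.* The quantity $z^\top z$ is invariant under $\mathbb O(q)$. Comparing its values at $z$ and $e^{i\varphi}z$ gives
$$\operatorname{dist}(z,e^{i\varphi}z)\ge|\sin\varphi|\,|z^\top z|/\|z\|.$$
So, for some $c_1=c_1(q)>0$, we have $\operatorname{dist}(U(\theta),e^{i\varphi}U(\theta))\ge3c_1\varphi$ with probability at least $0.9$.

Since $|e^{i\alpha}-e^{i\beta}|\le|\alpha-\beta|$, the $L^2$ norm of $U'(\theta)-e^{i\varphi}U(\theta)$ is at most that of the transform at $\theta$ of
$$(\mathcal A-i\varphi)u=\sum_ha_h\big(u_{\cdot+h}-e^{i\langle h,\theta\rangle}u\big).$$
The transform of the bracket has second moment $q|D\triangle(D+h)|/N\le2qdc_0$. Therefore
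$$\mathrm E\|U'(\theta)-e^{i\varphi}U(\theta)\|^2\le32qdc_0\varphi^2.$$
Choose $c_0\le c_1^2/(320qd)$. Markov's inequality then gives the second condition of (D.2), with $\epsilon=c_1\varphi$.

*Indistinguishability.* Given $u^t$, the $n$ observed fields are independent $N(0,\Gamma_t)$ vectors in $\mathbb R^D$. Here $\Gamma_t=I+V_tV_t^\top$, and $V_t$ is the almost surely Hilbert–Schmidt matrix
$$(V_t)_{s,(k,j)}=\sqrt{w(k)}\,u^t_{j,s-k},\qquad s\in D,\ w(k)>0,\ j\le q.$$
We have $\dot V_t=V_tH$, where $H$ acts on the index $k$ by $H_{k,k+h}=a_h\sqrt{w(k+h)/w(k)}$. It is bounded by the hypothesis on $\mathcal H$. Thus $\dot\Gamma_t=V_tGV_t^\top$ with $G=H+H^\top$, that is,
$$G_{k,k+h}=a_h\frac{w(k+h)-w(k)}{\sqrt{w(k)w(k+h)}}.$$

Put $\Pi_t=V_t^\top\Gamma_t^{-1}V_t$, so that $0\preceq\Pi_t\preceq I$. The Fisher information about $t$ in one field is
$$\iota(t)=\tfrac12\operatorname{tr}(\Pi_tG\Pi_tG)\le\tfrac12\operatorname{tr}(G\Pi_tG).$$
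For deterministic $z$, $z^\top\Pi_tz=\min_{z'}\{\|z-z'\|^2+\|V_tz'\|^2\}$. Take for $z'$ the restriction of $z$ to $\{Nw(k)<1\}$. Since $u^t$ is white noise,
$$\mathrm E\,z^\top\Pi_tz\le\sum_{k,j}\min\{1,Nw(k)\}\,z_{k,j}^2.$$
Apply this to the columns of $G$ to obtain
$$\mathrm E\,\iota(t)\le\frac q2\sum_ha_h^2\mathcal I_h\le\frac{2q\varphi^2}S.$$
Consequently,
$$\mathrm E\operatorname{TV}(\mathbb P_u,\mathbb P_{u'})\le\frac12\int_0^1\sqrt{n\,\mathrm E\,\iota(t)}\,dt\le\varphi\sqrt{\frac{nq}{2S}}\le\frac12.$$

So (D.3) holds with $\epsilon=c_1\varphi$ at a third of the frequencies. By (D.1), $\operatorname{Risk}(\hat u)\ge c\min\{1,S/n\}$. Together with the bound $c/n$, this proves the theorem. ∎

### D.2 Proof of Corollary 5.2

Since $\Lambda\ge C_0$, any $h$ with $|h_i|\le M_i$ for all $i$ satisfies $|h_i|\le c_0L_i$.

For $w_{\rm pow}$, take $\mathcal H=\{\pm e_1\}$. Then
$$\mathcal I_{e_1}\le CM_2\cdots M_d\sum_{k_1\in\mathbb Z}(M_1+|k_1|)^{-2}\le\frac{CM_2\cdots M_d}{M_1},$$
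which gives the first bound.

For $w_{\rm geo}$, take all nonzero $h$ with $|h_i|\le M_i$, and put $\lambda=\log^d(2+N/|M|)$. At most $C|M|(1+t)^d$ lattice points satisfy $\sum_i|k_i|/M_i\le t$. Hence $\sum_k\min\{1,Nw_{\rm geo}(k)\}\le C|M|\lambda$, and
$$\mathcal I_h\le C|M|\lambda\sum_i(h_i/M_i)^2.$$
The point $h=e_1$ contributes at least $cM_1/(\lambda M_2\cdots M_d)$ to $\sum_h1/\mathcal I_h$.

If $d\ge2$, consider also $h=(h_1,h_2,0,\dots,0)$ with $1\le h_2\le M_2$ and $|h_1|\le h_2M_1/M_2$. These points contribute at least
$$\frac c{|M|\lambda}\sum_{h_2=1}^{M_2}\frac{h_2M_1}{M_2}\cdot\frac{M_2^2}{h_2^2}\ge\frac{c\log M_2}{\lambda M_3\cdots M_d}.$$
So $1+\sum_h1/\mathcal I_h\ge cR/\lambda$. ∎

### D.3 Proofs of Theorems 5.3 and 5.4

The laws in Corollary 5.2 satisfy Assumptions 3.1 and 3.2, because $A\ge16^d$. Both bounds of that corollary therefore apply to $\operatorname{Risk}^*$.

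In Theorem 5.3, the condition on $\Lambda$ gives $\delta^2\le2/n$. In case (i), $\bar R=1+M_T$. In case (ii), $\bar R\le2+M_T/M_S^2$. Theorem 4.2 and $\operatorname{Risk}^*\le q$ give the upper bounds. The profile $w_{\rm pow}$ gives the lower bounds.

In Theorem 5.4, $\delta^2\le C(n^{-1}+\log^{-3}M)$. Moreover, $\bar R\le3$ for $d\ge3$, and $\bar R=2+\log^2M$ for $d=2$. Theorem 4.2 gives all the consistency statements. For $d=2$, the lower bound follows from the profile $w_{\rm geo}$, since $\log(2+N/|M|)\le C\log\log M$. For $d=1$, it follows from the profile $w_{\rm pow}$. ∎
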